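\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\begin{document}

\title{A Short Analysis of Mirror Descent-Type Algorithms for Variational Inequalities with Functional Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Analysis of Mirror Descent for Constrained VIs}
\institute{}
\maketitle

\begin{abstract}
Alkousa, Stonyakin, Alashqar and Ablaev recently proposed seven switching mirror descent algorithms for monotone variational inequalities with convex functional constraints. Each algorithm has two stopping criteria and its own convergence proof. We derive all of these guarantees from one self-contained argument of about a page. The slack in the stopping criterion, added to a multiple of the Bregman divergence, is a potential function, and one telescoping sum gives the result. The same argument covers the variants for many constraints and for $\delta$-monotone operators. A few of the original statements need corrections, which we justify by explicit examples.

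\keywords{Mirror descent \and Variational inequality \and Monotone operator \and Functional constraints \and Potential function.}
\end{abstract}

\section*{Introduction}

Monotone variational inequalities (VIs) are a common language for convex minimization, saddle point problems and equilibrium problems \cite{FP}. When it is easy to project onto the feasible set, they can be solved by the extragradient method \cite{Kor} or by Mirror Prox \cite{Nem}. A set described by functional constraints rarely has this property. For smooth constraints, a primal method that avoids such projections was given in \cite{ZHM}.

For non-smooth constraints, the standard tool is Polyak's switching scheme \cite{Pol}. It follows the objective at nearly feasible points and a violated constraint elsewhere, and it combines well with mirror descent \cite{NY,BT}. Adaptive step sizes and stopping rules for this combination were studied, for minimization problems, in \cite{Bay,Sto}. For VIs, the scheme was analyzed in \cite[Theorem 4.2]{Weights} under the assumption that the step sizes do not increase.

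Alkousa, Stonyakin, Alashqar and Ablaev \cite{Src} then proposed seven switching algorithms for VIs, six of which need not satisfy that assumption. Their main result is the accuracy guarantee for these algorithms \cite[Theorems 1--7]{Src}. It is proved once for each algorithm, and an eighth time for a variant with many constraints. Each proof sums the step inequalities, compares the test point with an exact solution, and rearranges the sum until the stopping criterion appears. The seventh also uses summation by parts and an auxiliary inequality proved by induction.

In this paper, we start from the stopping criterion instead. We attach a tolerance to each step, so that the fourteen criteria become two conditions on one quantity, the slack. We then include the slack in the potential. No sum has to be rearranged, and productive and non-productive steps are told apart in only one place. Of the first six step size rules, the proof uses only the inequality \eqref{key}. For the seventh, two one-line estimates replace the summation by parts and the induction.

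The underlying tools are classical, and the closest earlier argument is that of \cite{Bay}. There the minimization counterparts of Algorithms 2, 4 and 7 are treated one at a time. From \cite[Theorems 1 and 2]{Bay} we take two ideas: keeping the value of the constraint at the test point in the estimate, and using a strict inequality to show that a productive step exists. The passage from a weighted sum to the accuracy of an averaged point is standard \cite{Nem,NOR}. Potential-function proofs for gradient methods are surveyed in \cite{BG}. One of our two estimates for Algorithm 7 is the elementary step behind \cite[Lemma 3.5]{ACG}. Everything we use is proved below.

The paper has six sections and three appendices. Sect.~\ref{s:fund} fixes the setting, and Sect.~\ref{s:algs} writes the seven algorithms as one scheme. Sect.~\ref{s:analysis} states the main theorem and compares it with \cite{Src}. Sect.~\ref{s:mod} treats many constraints. Sect.~\ref{s:ex} gives the examples behind our corrections, and Sect.~\ref{s:concl} concludes. The appendices contain the proofs and the extension to $\delta$-monotone operators.

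\section{Fundamentals}\label{s:fund}

Throughout, $Q$ is a convex compact set of diameter $D$ in a finite-dimensional normed space $(\mathbf E,\|\cdot\|)$, and $\|\cdot\|_*$ is the dual norm. The prox-function $\psi$ is differentiable and $1$-strongly convex on $Q$, so that
\[
V(x,y):=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle\ge\tfrac12\|x-y\|^2\quad\forall x,y\in Q .
\]
For $y\in Q$ and $p\in\mathbf E^*$, put
\[
\operatorname{Mirr}_y(p)=\arg\min_{u\in Q}\{\langle p,u\rangle+V(u,y)\}.
\]

The operator $F:Q\to\mathbf E^*$ is bounded and monotone:
\[
\|F(x)\|_*\le L_F,\qquad \langle F(x)-F(y),x-y\rangle\ge0\quad\forall x,y\in Q .
\]
The constraints $g_1,\dots,g_m:Q\to\mathbb R$ are convex and $M_g$-Lipschitz, and $g=\max_j g_j$. By $\nabla g(x)$ and $\nabla g_j(x)$ we mean subgradients of dual norm at most $M_g$. The problem studied in \cite{Src} is
\begin{equation}\label{problem}
\text{find } x^*\in Q:\qquad g(x^*)\le0,\qquad \langle F(x),x^*-x\rangle\le0\quad\forall x\in Q .
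\end{equation}
We need neither a solution of \eqref{problem} nor the continuity of $F$. We assume only that $g(z)\le0$ for some $z\in Q$. The Lipschitz condition then gives
\begin{equation}\label{gbound}
g(x)\le M_gD\quad\forall x\in Q .
\end{equation}

\section{Mirror Descent Type Algorithms in a Common Form}\label{s:algs}

We number the algorithms as in \cite{Src}. Their input includes $\varepsilon>0$, $x_0\in Q$ and $R>0$ with $V(x,x_0)\le R^2$ on $Q$. Algorithm 7 uses instead a number $\theta>0$ with $V\le\theta^2$ on $Q\times Q$.

Each algorithm has a threshold $\tau>0$. Step $i=0,1,\dots$ is \textit{productive} if $g(x_i)\le\tau$, and then $p_i=F(x_i)$. Otherwise it is \textit{non-productive}, and $p_i=\nabla g(x_i)$. In both cases
\[
x_{i+1}=\operatorname{Mirr}_{x_i}(h_ip_i).
\]
After $k$ steps, $I$ and $J$ are the sets of productive and non-productive indices in $\{0,\dots,k-1\}$. Table~\ref{t:algs} lists $\tau$ and $h_i$ in the notation
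\[
M_i=\|p_i\|_*,\qquad S_k=\Big(\sum_{i<k}M_i^2\Big)^{1/2}.
\]
As in \cite{Src}, we consider runs in which the step sizes are defined. Nothing is lost by this. A zero denominator requires $p_i=0$. This cannot happen at a non-productive step, since $g(x_i)>g(z)$. At a productive step it gives $\langle F(x),x_i-x\rangle\le0$ on $Q$, so $x_i$ can be returned.

\begin{table}[ht]
\centering
\caption{Algorithms 1--7 of \cite{Src}, with our tolerances $e_i$ and their bound $\eta$ on $I$.}\label{t:algs}
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{|c|c|c|c||c|c|}
\hline
Alg. & $\tau$ & $h_i$, $i\in I$ & $h_i$, $i\in J$ & $e_i$, $i\in I$ & $\eta$\\ \hline
1 & $\varepsilon$ & $\varepsilon/L_F^2$ & $\varepsilon/M_g^2$ & $\varepsilon$ & $\varepsilon$\\
2 & $\varepsilon$ & $\varepsilon/M_i^2$ & $\varepsilon/M_i^2$ & $\varepsilon$ & $\varepsilon$\\
3 & $\varepsilon M_g$ & $\varepsilon/M_i^2$ & $\varepsilon/M_g$ & $\varepsilon$ & $\varepsilon$\\
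4 & $\varepsilon$ & $\varepsilon/M_i$ & $\varepsilon/M_i^2$ & $\varepsilon M_i$ & $\varepsilon L_F$\\
5 & $\varepsilon M_g$ & $\varepsilon/M_i$ & $\varepsilon/M_g$ & $\varepsilon M_i$ & $\varepsilon L_F$\\
6 & $\varepsilon$ & $\varepsilon/(M_gM_i)$ & $\varepsilon/M_g^2$ & $\varepsilon M_i/M_g$ & $\varepsilon L_F/M_g$\\
7 & $\varepsilon$ & $\theta/S_{i+1}$ & $\theta/S_{i+1}$ & $\varepsilon$ & $\varepsilon$\\ \hline
\end{tabular}
\end{table}

We attach to each step a \textit{tolerance} $e_i$. For $i\in J$ we put $e_i=\tau$. For $i\in I$ it is given in the table, and $e_i\le\eta$. Rows 1--6 show that
\begin{equation}\label{key}
h_iM_i^2\le e_i\qquad\text{at every step of Algorithms 1--6.}
\end{equation}
Define the weights $w_i$ and the \textit{slack} $s_k$ by
\begin{align*}
w_i&=h_i, & s_k&=\tfrac12\sum_{i<k}h_ie_i-R^2 &&\text{(Algorithms 1--6)},\\
w_i&=1, & s_k&=\varepsilon k-2\theta S_k &&\text{(Algorithm 7)},
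\end{align*}
and let $W_I=\sum_{i\in I}w_i$ and $W_J=\sum_{i\in J}w_i$. The criteria of \cite{Src}, tested for $k\ge1$, now read
\[
\text{Stopping criterion 1:}\quad s_k\ge M_gDW_J,\qquad\quad
\text{Stopping criterion 2:}\quad s_k\ge0 .
\]
This is direct substitution (for Algorithm 7, see Remark~\ref{r:corr}). For example, row 1 gives
\[
s_k=\frac{\varepsilon^2|I|}{2L_F^2}+\frac{\varepsilon^2|J|}{2M_g^2}-R^2,\qquad M_gDW_J=\frac{\varepsilon D|J|}{M_g}.
\]

\section{Analysis of the algorithms}\label{s:analysis}

The following theorem covers all seven algorithms.

\begin{theorem}\label{th:main}
Suppose that one of Algorithms 1--7 satisfies either stopping criterion after $k\ge1$ steps. Then $I\ne\emptyset$, the point $\widehat x=W_I^{-1}\sum_{i\in I}w_ix_i$ satisfies $g(\widehat x)\le\tau$, and
\begin{enumerate}
\item under stopping criterion 1,
\begin{equation}\label{res1}
\langle F(x),\widehat x-x\rangle\le\eta\quad\forall x\in Q;
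\end{equation}
\item under stopping criterion 2,
\begin{equation}\label{res2}
\langle F(x),\widehat x-x\rangle\le\eta+\frac{W_J}{W_I}\,g(x)\le\eta+M_gD\,\frac{W_J}{W_I}\quad\forall x\in Q .
\end{equation}
\end{enumerate}
Inequality \eqref{res1} and the first inequality in \eqref{res2} are strict if $J\ne\emptyset$. For Algorithm 7 they are always strict.
\end{theorem}
\begin{proof}
See Appendix 1.
\end{proof}

Table~\ref{t:res} writes out the last term of \eqref{res2} in the form used in \cite{Src}. Rows 1--3 and 7 are equalities. Rows 4--6 use $\sum_{i\in I}M_i^{-1}\ge|I|/L_F$.

\begin{table}[ht]
\centering
\caption{The additional error and the complexity constant for stopping criterion 2.}\label{t:res}
\renewcommand{\arraystretch}{1.35}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{|c|c|c|}
\hline
Alg. & Upper bound on $M_gDW_J/W_I$ & $C$\\ \hline
1 & $DL_F^2|J|/(M_g|I|)$ & $2R^2\max\{L_F^2,M_g^2\}$\\
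2 & $M_gD\sum_{i\in J}M_i^{-2}\big/\sum_{i\in I}M_i^{-2}$ & $2R^2\max\{L_F^2,M_g^2\}$\\
3 & $D|J|\big/\sum_{i\in I}M_i^{-2}$ & $2R^2\max\{1,L_F^2\}$\\
4 & $M_gDL_F|I|^{-1}\sum_{i\in J}M_i^{-2}$ & $2R^2\max\{1,M_g^2\}$\\
5 & $DL_F|J|/|I|$ & $2R^2$\\
6 & $DL_F|J|/|I|$ & $2R^2M_g^2$\\
7 & $M_gD|J|/|I|$ & $4\theta^2\max\{L_F^2,M_g^2\}$\\ \hline
\end{tabular}
\end{table}

\begin{remark}\label{r:rate}
Stopping criterion 2 is met within $\lceil C/\varepsilon^2\rceil$ steps, with $C$ from Table~\ref{t:res}. Indeed, $h_ie_i\ge2R^2\varepsilon^2/C$ for Algorithms 1--6, and $S_k\le\sqrt k\max\{L_F,M_g\}$ for Algorithm 7. At that moment \eqref{res2} gives $\langle F(x),\widehat x-x\rangle\le\eta$ for every feasible $x$, which is the notion of accuracy used in \cite{ZHM}. Item 1 must remain conditional, because criterion 1 may never be met (Example~\ref{ex:never}).
\end{remark}

\begin{remark}\label{r:corr}
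Theorem~\ref{th:main} and Table~\ref{t:res} give Theorems 1--7 of \cite{Src}, with the following corrections. Examples~\ref{ex:eq} and~\ref{ex:print} show that the printed statements fail without them.
\begin{enumerate}
\item[(a)] The bounds are printed as strict in all cases. For Algorithms 1--6, equality can occur when $J=\emptyset$.
\item[(b)] The modulus $\sigma$ of strong convexity of $\psi$ must be at least $1$. This is used tacitly in \cite[Lemma 1]{Src}.
\item[(c)] In item 2 of Theorem 4 the sum is printed over $I$. It should be over $J$, as in the proof given there.
\item[(d)] In item 2 of Theorem 6 the last term has an extra factor $1/M_g$. Our bound implies the printed one when $M_g\le1$.
\item[(e)] In the criteria of Algorithm 7 the sum of squares has exponent $-1/2$. It should be $1/2$, as in the proof given there and in \cite[Algorithm 4]{Bay}. The printed sum also includes $M_k^2$. Keeping this term only makes the corrected criteria more demanding, so Theorem~\ref{th:main} still applies.
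\end{enumerate}
Our iteration count for Algorithm 7 has $\theta^2$, as in \cite{Bay}, where \cite{Src} prints $\theta$.
\end{remark}

\section{Modification for many functional constraints}\label{s:mod}

Following \cite{Sto,Src}, one may stop evaluating the constraints as soon as some $j$ with $g_j(x_i)>\tau$ is found, and take $p_i=\nabla g_j(x_i)$. All other formulas of Sect.~\ref{s:algs} stay the same. For Algorithm 2, the next result is \cite[Theorem 8]{Src}, subject to (a) and (b) above.

\begin{theorem}\label{th:mod}
Theorem~\ref{th:main} and the iteration bounds of Remark~\ref{r:rate} hold for the modified Algorithms 1--7.
\end{theorem}
\begin{proof}
See Appendix 2.
\end{proof}

\section{Examples}\label{s:ex}

These examples support Remarks~\ref{r:rate} and~\ref{r:corr} and are not used in the proofs. The norm is Euclidean, and $\psi=\frac12\|\cdot\|^2$ unless stated otherwise. In each of them $F$ is continuous and \eqref{problem} has a solution.

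\begin{example}\label{ex:eq}
Let $Q=[-1,1]$, $x_0=0$, $F\equiv1$, $g(x)=x$, $L_F=M_g=\varepsilon=1$ and $R^2=1/2$. Algorithms 1--6 meet both criteria after one step. Thus $\widehat x=0$, and $\langle F(x),\widehat x-x\rangle=1=\eta$ at $x=-1$. This proves (a). With $\psi(x)=x^2/8$, $R^2=1/8$ and $\varepsilon=1/2$, they again stop after one step, but now $\eta=1/2<1$. This proves (b).
\end{example}

\begin{example}\label{ex:print}
Let $F(u,v)=(v,-u)$, $x_0=(7,0)$ and
\[
Q=\{x\in\mathbb R^2:\ \|x\|^2\le85,\ \|x-x_0\|^2\le50\}.
\]
Then $D<15$, and we take $L_F=\sqrt{85}$, $R=5$ and $\theta=10$. Both constraints below have $M_g=100$, and $x^*=0$ solves \eqref{problem}. At the point $y=(6,7)\in Q$, an output $\widehat x=(7,\widehat v)$ has error $\langle F(y),\widehat x-y\rangle=49-6\widehat v$.

For (c), run Algorithm 4 with $g(u,v)=100v$ and $\varepsilon=5$. A productive step leads to $(7,5)$, and $99$ non-productive steps lead to $(7,0.05)$. Criterion 2 is first met after the next step, which is productive. Hence $\widehat v\le0.05$ and the error is at least $48.7$.

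For (d), run Algorithm 6 with $g(u,v)=60u+80v$ and $\varepsilon=500$. A productive step leads to $(7,5)$, and criterion 2 is first met after the next step, which is non-productive. The error is $49$. In both (c) and (d), the printed bound equals $(5+D/100)\sqrt{85}<48$.

For (e), run Algorithm 7 with the data of (c). Both printed criteria hold at $k=1$, because $2\theta/(\varepsilon M_0)=4/7$. The error is $49$, while the printed bound is $5$.
\end{example}

\begin{example}\label{ex:never}
Run Algorithm 1 on the unit disc with $F(u,v)=(v,-u)$, $g(x)=\|x\|-3/4$, $x_0=(3/4,0)$, $L_F=M_g=1$ and $\varepsilon\le0.1$. A productive step multiplies $\|x_k\|$ by $\sqrt{1+\varepsilon^2}$, and a non-productive step lowers it by $\varepsilon$. So $\|x_k\|\in[3/4,1)$ for all $k$. These steps change $s_k-M_gDW_J$ by $\varepsilon^2/2$ and $\varepsilon^2/2-2\varepsilon$, respectively. Either change is at most $(2-\varepsilon/2)(\|x_{k+1}\|-\|x_k\|)$. Since $R^2\ge49/32$, we get $s_k-M_gDW_J\le1/2-R^2<0$ for all $k$.
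\end{example}

\section{Conclusion}\label{s:concl}

We obtained the guarantees for the seven algorithms of \cite{Src}, under both stopping criteria, from one telescoping sum. The proof is not tied to the particular step sizes of Algorithms 1--6. It applies to any positive step sizes that satisfy \eqref{key} with $e_i\le\eta$ on productive steps and $e_i=\tau$ on the others, and the slack then supplies the matching stopping criteria.

\section*{Appendix 1: Proof of Theorem \ref{th:main}}

\begin{proof}
Fix $x\in Q$, and write $V_i=V(x,x_i)$ and $r_i=\langle p_i,x_i-x\rangle$.

\smallskip\noindent\textit{One step.}
The function $\varphi(u)=h_i\langle p_i,u-x_i\rangle+V(u,x_i)$ differs from $\psi$ by an affine function, and $x_{i+1}$ minimizes it on $Q$. Hence
\[
\varphi(x)-\varphi(x_{i+1})=V_{i+1}+\langle\nabla\varphi(x_{i+1}),x-x_{i+1}\rangle\ge V_{i+1}.
\]
Here $\varphi(x)=V_i-h_ir_i$. With $t=\|x_{i+1}-x_i\|$, we also have $\varphi(x_{i+1})\ge\frac12t^2-h_iM_it\ge-\frac12h_i^2M_i^2$. This gives the usual mirror descent inequality
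\begin{equation}\label{step}
h_ir_i\le V_i-V_{i+1}+\tfrac12h_i^2M_i^2 .
\end{equation}

\smallskip\noindent\textit{The potential.}
Put $P_i=s_i+V_i$ for Algorithms 1--6, and $P_i=s_i+S_iV_i/\theta$ for Algorithm 7. Then $P_0\le0$ and $P_k\ge s_k$. We claim that
\begin{equation}\label{pot}
w_i(r_i-e_i)\le P_i-P_{i+1}.
\end{equation}
For Algorithms 1--6, subtract $h_ie_i$ from both sides of \eqref{step} and use \eqref{key}. For Algorithm 7, let $d=S_{i+1}-S_i\ge0$. Then
\[
\frac{V_i}{h_i}=\frac{(S_i+d)V_i}{\theta}\le\frac{S_iV_i}{\theta}+\theta d,
\qquad
\frac{h_iM_i^2}{2}=\theta d\,\frac{S_{i+1}+S_i}{2S_{i+1}}\le\theta d .
\]
Since $s_i-s_{i+1}=2\theta d-\varepsilon$, dividing \eqref{step} by $h_i$ and subtracting $\varepsilon$ gives \eqref{pot}. In this case \eqref{pot} is strict at $i=0$, because $S_0=0<S_1$.

\smallskip\noindent\textit{Summation.}
The monotonicity of $F$ and the subgradient inequality give, respectively,
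\begin{align}
r_i-e_i&\ge\langle F(x),x_i-x\rangle-\eta &&(i\in I),\label{prod}\\
r_i-e_i&\ge g(x_i)-g(x)-\tau>-g(x) &&(i\in J).\label{nonprod}
\end{align}
Summing \eqref{pot} over $i<k$, we therefore obtain
\begin{equation}\label{master}
\sum_{i\in I}w_i\big(\langle F(x),x_i-x\rangle-\eta\big)\le W_J\,g(x)-s_k .
\end{equation}
This is strict if $J\ne\emptyset$, and always for Algorithm 7.

Either criterion implies $s_k\ge0$. If $I$ were empty, then $J\ne\emptyset$, and \eqref{master} at the feasible point $x=z$ would give $0<0$. So $\widehat x$ is defined, and $g(\widehat x)\le\tau$ by convexity. The left side of \eqref{master} equals $W_I(\langle F(x),\widehat x-x\rangle-\eta)$. By \eqref{gbound}, the right side is at most $0$ under criterion 1, and at most $W_Jg(x)\le M_gDW_J$ under criterion 2. Division by $W_I$ gives \eqref{res1} and \eqref{res2}. \qed
\end{proof}

\section*{Appendix 2: Proof of Theorem \ref{th:mod}}

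\begin{proof}
The direction of a non-productive step was used only through $M_i\le M_g$ and the bound $r_i-e_i>-g(x)$ of \eqref{nonprod}. Both hold for $p_i=\nabla g_j(x_i)$ with $g_j(x_i)>\tau$, the second because
\[
r_i-e_i\ge g_j(x_i)-g_j(x)-\tau>-g_j(x)\ge-g(x).
\]
The rest of the proof is unchanged. \qed
\end{proof}

\section*{Appendix 3: Analysis with $\delta$-monotone operators}

For $\delta\ge0$, call $F$ \textit{$\delta$-monotone} if $\langle F(x)-F(y),x-y\rangle\ge-\delta$ for all $x,y\in Q$.

\begin{theorem}
Theorems~\ref{th:main} and~\ref{th:mod} hold for bounded $\delta$-monotone operators, with $\eta+\delta$ in place of $\eta$ in \eqref{res1} and \eqref{res2}.
\end{theorem}
\begin{proof}
The proofs use monotonicity only in \eqref{prod}, which now holds with $\eta+\delta$ in place of $\eta$. \qed
\end{proof}

\end{document}
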